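\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\supp}{supp}

\title{On square--root formulations for stochastic programs\\ with exponentially many scenarios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the convex hull of the sums of $k$ distinct binary vectors of length $m$. This polytope models the $k$ worst scenarios of a stochastic program whose data depends affinely on a vertex of the unit hypercube, and Angulo gave an extended formulation for it of size $O(k^2m)$. We construct an exact formulation of size $O(m\log^2k)+\min\{\sqrt{km},\,k^{2/3}\}\,k^{o(1)}$. We also prove that the exponent $1/2$ is optimal: for no $\varepsilon>0$ is there a formulation of size $k^{1/2-\varepsilon}m^{O(1)}$. For $m\geq k^{2/3}$, our formulation is smallest possible up to a factor $k^{o(1)}$.
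\end{abstract}

\section{Introduction}

A stochastic program driven by $m$ binary events has a short description and $2^m$ scenarios. Many risk constraints depend only on the $k$ worst of these scenarios, although which ones are worst changes with the decision. How large must a linear model be in order to keep track of them exactly? One might expect to need at least one variable for each of the $k$ scenarios. We show that, up to a polynomial factor in $m$, the answer is $k^{1/2+o(1)}$.

Our setting is that of Angulo \cite{angulo}. Given $X\subseteq\RR^n$, $c,\bar a\in\RR^n$, $A\in\RR^{n\times m}$ and $b\in\RR$, consider the chance--constrained problem
\begin{eqnarray*}
(\mathrm P_{k-1})&\min& c^\top x\\
&\textrm{s.t.}&(\bar a+Az)^\top x\geq b\quad\textrm{for all but at most $k-1$ vectors } z\in\{0,1\}^m\\
&&x\in X.
\end{eqnarray*}
In \cite{angulo}, this problem and its Conditional Value--at--Risk counterpart are reformulated by means of the polytope
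\[
P_{k,m}:=\conv(Y_{k,m}),\qquad Y_{k,m}:=\{z_1+\dots+z_k:\ z_1,\dots,z_k\in\{0,1\}^m\textrm{ distinct}\},
\]
which is the $k$--set polytope \cite{evw} of the hypercube. A formulation for $P_{k,m}$ of size $O(k^3m)$ follows from work of Kaibel and Loos \cite{kl}. The main theorem of \cite{angulo} lowers this to $O(k^2m)$ by dynamic programming, and we know of no later improvement. Listing all scenarios gives size $O(2^m)$.

We make the following contributions:
\begin{itemize}
\item We give an extended formulation for $P_{k,m}$, computable in time polynomial in $k$ and $m$, of size
\[
O(m\log^2k)+\min\{\sqrt{km},\,k^{2/3}\}\,k^{o(1)}
\]
(Theorem~\ref{upper}). It can be substituted directly in the models of \cite{angulo}.
\item We show that, for each $\varepsilon>0$, all large $k$ and all $m\geq k^\varepsilon$, every extended formulation for $P_{k,m}$ has at least $k^{1/2-\varepsilon}$ inequalities (Theorem~\ref{lower}). This bound is unconditional. Hence the infimum of the exponents $\gamma$ for which size $k^\gamma m^{O(1)}$ is achievable is exactly $1/2$.
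\end{itemize}

\begin{example}
For $k=m^3$, the size drops from $O(m^7)$ to $m^{2+o(1)}$. If a fixed fraction of the scenarios may fail, then $k=\Theta(2^m)$. In this case the bound of \cite{angulo} exceeds the number of scenarios, while ours is $2^{m/2+o(m)}$.
\end{example}

Section~\ref{approach} fixes notation and explains how symmetry is used. Section~\ref{formulations} contains the formulations and Section~\ref{bounds} the lower bound. Section~\ref{conclusions} describes what remains open.

\section{The approach}\label{approach}

An extended formulation for a polytope $P$ is a system of linear equations and inequalities whose solution set projects onto $P$. Its size is its number of variables and constraints. We write $\xc(P)$ for the least number of inequalities in such a system; this number does not increase when we pass to a face or an affine image. Let $[n]:=\{1,\dots,n\}$, let $\chi^S$ be the incidence vector of a set $S$, and let $\log$ denote the binary logarithm. We assume $4\leq k\leq 2^m$, since \cite{angulo} gives size $O(m)$ for smaller $k$.

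The polytope $P_{k,m}$ is invariant under permutations of the coordinates and under the maps $y_j\mapsto k-y_j$. It is therefore enough to handle objectives with $0\leq d_1\leq\dots\leq d_m$. We show that a fixed family of $k^{1+o(1)}$ binary vectors contains $k$ cheapest vectors for each such objective. We then cut each member of the family in two, in the spirit of the meet--in--the--middle algorithm of Horowitz and Sahni \cite{hs}. Choosing $k$ vectors becomes choosing $k$ edges of a bipartite graph, and their sum depends only on the degrees of the chosen subgraph. Finally, we describe these degrees without variables for the edges.

Symmetry enters through the reflection relations of Kaibel and Pashkovich \cite{kp}, whose short proof we include. The \emph{fold} onto a closed halfspace is the map that fixes the halfspace and reflects all other points in its boundary.

\begin{proposition}[\cite{kp}]\label{fold}
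Let $\varphi_1,\dots,\varphi_t$ be folds onto halfspaces of $\RR^n$ whose normals have at most two nonzero entries. Let $P$ be a polytope that is invariant under the $t$ corresponding reflections. Suppose that $R\subseteq P$ has an extended formulation of size $s$ and contains $\varphi_t\circ\dots\circ\varphi_1(v)$ for each vertex $v$ of $P$. Then $P$ has an extended formulation of size $s+O(t+n)$.
\end{proposition}
\begin{proof}
Let the $i$--th halfspace be $a_i^\top y\leq\beta_i$, and impose
\[
y^t\in R,\qquad y^{i-1}=y^i+\lambda_ia_i,\qquad 0\leq\lambda_i\|a_i\|^2\leq2(\beta_i-a_i^\top y^i)\qquad(i\in[t]).
\]
At most two coordinates change in each step, so a step needs $O(1)$ variables and constraints. The point $y^{i-1}$ lies between $y^i$ and its mirror image, and thus $y^0\in P$. Each vertex of $P$ occurs as $y^0$, by taking $y^i=\varphi_i(y^{i-1})$. By convexity, so does each point of $P$.
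\end{proof}

A fold onto $y_i\leq y_j$ is a comparator, and there are sorting networks with $O(n\log n)$ comparators that can be built in polynomial time \cite{aks}. Taking for $R$ a single point gives Goemans' formulation \cite{goemans}, of size $O(n\log n)$, for the permutahedron $\Pi_n$, the convex hull of the permutations of $(0,\dots,n-1)$.

\section{Square--root formulations}\label{formulations}

We first treat degree sequences, then count the relevant scenarios, and then combine the two to represent $P_{k,m}$ and reformulate $(\mathrm P_{k-1})$.

\subsection{Representing bipartite degree sequences}

For positive integers $a,b$, let
\[
D_{a,b}:=\{(\xi\ones,\xi^\top\ones):\ \xi\in[0,1]^{a\times b}\}\subseteq\RR^a\times\RR^b.
\]
This definition uses $ab$ variables. To avoid them, we use a convex form of the classical relation between the scores of bipartite and of ordinary tournaments; see \cite{moon}.

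\begin{proposition}\label{degrees}
$D_{a,b}$ has an extended formulation of size $O((a+b)\log(a+b))$.
\end{proposition}
\begin{proof}
Let $Z$ be the Minkowski sum of the segments $[e_i,e_j]$ over $1\leq i\leq a<j\leq a+b$, where the $e_i$ are unit vectors. Then $Z=\{(u,a\ones-v):(u,v)\in D_{a,b}\}$, so it suffices to represent $Z$. The standard identity $\Pi_n=\sum_{i<j}[e_i,e_j]$ gives
\begin{equation}\label{mink}
\Pi_{a+b}=Z+(\Pi_a\times\Pi_b).
\end{equation}
Call a vector \emph{sorted} if it is nondecreasing on the block of its first $a$ entries and on the block of its last $b$ entries. Put $w^0:=(0,\dots,a-1,0,\dots,b-1)$ and
\[
R:=\{w:\ w\textrm{ is sorted},\ w+w^0\in\Pi_{a+b}\}.
\]
This set has a formulation of size $O((a+b)\log(a+b))$, and by \eqref{mink} it contains all sorted points of $Z$.

We check that $R\subseteq Z$. Write $h_P(d):=\max\{d^\top y:y\in P\}$. Let $w\in R$ and $d\in\RR^{a+b}$, and obtain $\tilde d$ by sorting each block of $d$. By the rearrangement inequality, $d^\top w\leq\tilde d^\top w$ and $\tilde d^\top w^0=h_{\Pi_a\times\Pi_b}(\tilde d)$. Hence
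\[
d^\top w\leq\tilde d^\top(w+w^0)-\tilde d^\top w^0\leq h_{\Pi_{a+b}}(\tilde d)-h_{\Pi_a\times\Pi_b}(\tilde d)=h_Z(\tilde d)=h_Z(d),
\]
where the last step uses the invariance of $Z$ under permutations within the blocks. Thus $w\in Z$. Now apply Proposition~\ref{fold} with one sorting network for each block.
\end{proof}

\subsection{Counting the relevant scenarios}

For finite sets $S',S$ of positive integers, write $S'\preceq S$ if there is an injection $f:S'\to S$ with $f(i)\geq i$ for all $i$. This partial order extends inclusion. It is studied by Stanley \cite{stanley}, and Castillo and Labb\'e \cite{cl} use it to investigate how linear functions can order the vertices of the hypercube. Let
\[
\rho(S):=|\{S':S'\preceq S\}|,\qquad N(x):=|\{S:\rho(S)\leq x\}|.
\]
The function $\rho$ is monotone with respect to $\preceq$. With $\max\emptyset:=0$, we have
\begin{align}
\rho(S)&\geq\max\{2^{|S|},\,1+\max S\},\label{rho1}\\
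\rho(S\cup(t+S'))&\geq\rho(S)\rho(S')&&\textrm{if }t\geq\max S,\label{rho2}\\
\rho(S\cup\{t\})&\geq\frac{t\,\rho(S)}{2(|S|+1)}&&\textrm{if }t>\max S.\label{rho3}
\end{align}
For \eqref{rho1}, count the subsets of $S$, or the sets with at most one element. For \eqref{rho2}, choose sets below $S$ and below $S'$ independently. For \eqref{rho3}, note that $S''\cup\{i\}\preceq S\cup\{t\}$ whenever $S''\preceq S$ and $i\in[t]$, and that a given set arises from at most $2(|S|+1)$ pairs $(S'',i)$.

\begin{proposition}\label{count}
There is $\Lambda_k=2^{O((\log k)^{2/3}\log\log k)}$ such that $N(x)\leq\Lambda_kx$ for all real $1\leq x\leq k$.
\end{proposition}
\begin{proof}
Let $V(L,q):=\sum_{i\leq q}\binom Li$. Shearer's lemma \cite{cgfs} states that if each element of a ground set lies in at least $L$ of the sets $J_1,\dots,J_t$, then each family $\mathcal F$ of subsets satisfies $|\mathcal F|^L\leq\prod_i|\{F\cap J_i:F\in\mathcal F\}|$. Apply it to the subsets of $\ZZ/L'\ZZ$ with at most $q$ elements and to the $L'$ cyclic intervals of length $L$. We get
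\begin{equation}\label{shearer}
V(L',q)\leq V(L,q)^{L'/L}\qquad(1\leq L\leq L').
\end{equation}

Put $\ell:=\log k$ and $h:=\lceil\ell^{1/3}\rceil\geq2$. Divide the positive integers into consecutive intervals $I_0,I_1,\dots$ of lengths $L_0:=h$ and $L_j:=L_{j-1}+\lfloor L_{j-1}/h\rfloor$. For $j\geq1$ we have $1+\frac1{2h}\leq L_j/L_{j-1}\leq1+\frac1h$, and hence $L_{j-1}\geq2^{j/(2h)}$. The \emph{type} of $S$ is the sequence $(q_j)_{j\geq1}$ with $q_j:=|S\cap I_j|$.

Suppose that $\rho(S)\leq x$. Choosing at most $q_j$ elements of $I_{j-1}$ for every $j\geq1$ produces a set below $S$. Therefore
\begin{equation}\label{type}
\prod_{j\geq1}V(L_{j-1},q_j)\leq x.
\end{equation}
By \eqref{shearer} and \eqref{type}, the number of sets having the type of $S$ is at most
\[
2^h\prod_{j\geq1}V(L_j,q_j)\leq2^hx^{1+1/h}\leq 2^{h+\ell/h}x.
\]

It remains to count the types. If $q_j>0$, then the $j$--th factor in \eqref{type} is at least $2^{j/(2h)}$. So the indices $j$ with $q_j>0$ have sum at most $2h\ell$, and there are at most $2\sqrt{h\ell}$ of them. Also, $q_j\leq\ell$ by \eqref{rho1}. Thus at most $(1+2h\ell^2)^{2\sqrt{h\ell}}$ types occur, and we may take $\Lambda_k:=2^{h+\ell/h}(1+2h\ell^2)^{2\sqrt{h\ell}}$.
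\end{proof}

\subsection{Representing $P_{k,m}$}

\begin{theorem}\label{upper}
In time polynomial in $k$ and $m$, one can construct a system $Ey+Fw=g,\ w\geq0$ that projects onto $P_{k,m}$ in the $y$--space and whose number of variables and constraints is
\[
O(m\log^2k)+\min\{\sqrt{km},\,k^{2/3}\}\cdot2^{O((\log k)^{2/3}\log\log k)}.
\]
\end{theorem}
\begin{proof}
Let $\ell:=\log k$, $K:=\min\{\sqrt{km},k^{2/3}\}$ and $\cS:=\{S\subseteq[m]:\rho(S)\leq k\}$. List the elements of a set in increasing order. Its \emph{head} is its longest initial segment $H$ with $\rho(H)\leq K$, and its \emph{tail} is the remainder. Either may be empty. Let $\cH$ and $\cT$ be the families of heads and of tails of the members of $\cS$.

\medskip\noindent\emph{Step 1: there are few heads and tails.}
Proposition~\ref{count} gives $|\cH|\leq\Lambda_kK$. At most $m+1$ tails have fewer than two elements. Let $S\in\cS$ have head $H$ and a tail $T$ whose two smallest elements are $t<t'$. Write $T=\{t\}\cup(t+T')$, where $T'$ is a set of positive integers. By the definition of the head, $\rho(H\cup\{t\})>K$. Hence \eqref{rho2} gives $\rho(T')\leq k/K$. As $|S|\leq\ell$, inequality \eqref{rho3} gives
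\[
k\geq\rho(H\cup\{t,t'\})\geq\frac{t'K}{2\ell},
\]
and so $t\leq2\ell k/K$. Counting the pairs $(t,T')$, we obtain
\begin{equation}\label{tails}
|\cT|\leq m+1+\min\Big\{m,\frac{2\ell k}K\Big\}\,\Lambda_k\frac kK\leq m+1+2\ell\Lambda_kK.
\end{equation}
The last step uses $mk/K=K$ if $K=\sqrt{km}$, and $(k/K)^2=K$ if $K=k^{2/3}$.

\medskip\noindent\emph{Step 2: a partition into complete bipartite graphs.}
For $H\in\cH$, let $\theta(H)$ be the least integer $t>\max H$ with $\rho(H\cup\{t\})>K$. Put $\min\emptyset:=k$. By \eqref{rho1}, the numbers $\theta(H)$ and $\min T$ lie in $[k]$ for all $H\in\cH$ and $T\in\cT$. Call $(H,T)\in\cH\times\cT$ \emph{admissible} if $\theta(H)\leq\min T$. In that case, by monotonicity of $\rho$, the set $H\cup T$ has head $H$ and tail $T$. Distinct admissible pairs therefore have distinct unions. The family $\cS'$ of these unions contains $\cS$.

Write $\theta(H)-1$ and $\min T$ in binary with $\lceil\log(k+1)\rceil$ digits. For a binary string $\omega$, let $\cH_\omega$ consist of the heads for which $\theta(H)-1$ begins with $\omega0$, and let $\cT_\omega$ consist of the tails for which $\min T$ begins with $\omega1$. Keep only the strings for which both families are nonempty. A pair is admissible exactly when $\theta(H)-1<\min T$. Looking at the first digit in which these numbers differ, we see that the products $\cH_\omega\times\cT_\omega$ partition the admissible pairs. Each head and each tail occurs for $O(\ell)$ strings.

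Let $R$ be the projection onto the $y$--space of the system
\begin{equation}\label{core}
\begin{aligned}
&y=\sum_\omega\Big(\sum_{H\in\cH_\omega}u^\omega_H\chi^H+\sum_{T\in\cT_\omega}v^\omega_T\chi^T\Big),\qquad\sum_\omega\sum_{H\in\cH_\omega}u^\omega_H=k,\\
&(u^\omega,v^\omega)\in D_{|\cH_\omega|,|\cT_\omega|}\quad\textrm{for all }\omega.
\end{aligned}
\end{equation}
Admissible pairs satisfy $\chi^{H\cup T}=\chi^H+\chi^T$, so the definition of $D_{a,b}$ yields
\[
R=\Big\{\sum_{S\in\cS'}\xi_S\chi^S:\ \xi\in[0,1]^{\cS'},\ \sum_{S\in\cS'}\xi_S=k\Big\}.
\]
The constraints on $\xi$ define a polytope with binary vertices. Hence $R\subseteq P_{k,m}$, and $R$ contains the sum of the incidence vectors of any $k$ distinct members of $\cS$.

We have $|\cH|,|\cT|\leq|\cS|\leq\Lambda_kk=k^{O(1)}$. By Proposition~\ref{degrees} and \eqref{tails}, system \eqref{core} can be written with size
\[
O\big(m+\ell^2(|\cH|+|\cT|)\big)=O(m\ell^2+\ell^3\Lambda_kK).
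\]

\medskip\noindent\emph{Step 3: from $R$ to $P_{k,m}$.}
Consider the group generated by the coordinate permutations and the maps $y_j\mapsto k-y_j$. Each orbit has exactly one point with $k/2\geq y_1\geq\dots\geq y_m$, which we call its \emph{representative}.

A vertex of $P_{k,m}$ is the unique minimizer of some linear function. Its orbit therefore contains a vertex $y^*$ that is the unique minimizer of $d^\top y$ for some $d$ with $0\leq d_1\leq\dots\leq d_m$. Replacing an entry $y_j^*>k/2$ by $k-y_j^*$, or exchanging entries $y_i^*<y_j^*$ with $i<j$, would not increase $d^\top y$. By uniqueness, $y^*$ is the representative.

Order the subsets $S$ of $[m]$ by $d^\top\chi^S$, breaking ties by $\sum_{i\in S}i$ and then arbitrarily. The point $y^*$ is the sum of the incidence vectors of the first $k$ sets. If $S'\preceq S$ and $S'\neq S$, then $S'$ comes before $S$. So the first $k$ sets belong to $\cS$. It follows that $y^*\in R$ and, by \eqref{rho1}, that $y^*_j=0$ for $j\geq k$.

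We now describe folds that send each vertex to its representative. First fold onto $y_j\leq k/2$ for each $j$. The result is a permutation of the representative, so it is nonnegative and has fewer than $k$ positive entries. If $m\leq2k$, sort it in nonincreasing order. Otherwise, sort in this way the windows $\{ik+1,\dots,(i+2)k\}\cap[m]$ for $i=\lceil m/k\rceil-2,\dots,1,0$ in turn. After window $i$ is sorted, no positive entry lies beyond position $(i+1)k$, so the final vector is the representative. In total we use $O(m\ell)$ folds.

Proposition~\ref{fold} gives a formulation for $P_{k,m}$ of size $O(m\ell^2+\ell^3\Lambda_kK)$. Adding slack variables and splitting free variables brings it to the stated form.

As for the running time, $\rho(S)$ counts the decreasing sequences of positive integers, of length at most $|S|$, that are bounded termwise by the elements of $S$ in decreasing order. It can thus be computed by dynamic programming. The family $\cS$ has $k^{O(1)}$ members and is closed under taking subsets, so it can be listed by adding one element at a time. All other steps are explicit.
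\end{proof}

\subsection{Completing the formulation}

We follow the reduction in \cite{angulo}. Let $\sigma_k(x)$ be the sum of the $k$ smallest values of $(\bar a+Az)^\top x$ over $z\in\{0,1\}^m$. By Theorem~\ref{upper} and linear programming duality,
\[
\sigma_k(x)-k\bar a^\top x=\min_{y\in P_{k,m}}x^\top Ay=\max\{g^\top\pi:\ E^\top\pi=A^\top x,\ F^\top\pi\leq0\}.
\]
The Conditional Value--at--Risk constraint $\sigma_k(x)\geq kb$ can thus be imposed with as many additional variables and constraints as in Theorem~\ref{upper}.

The chance constraint in $(\mathrm P_{k-1})$ says that $\sigma_k(x)-\sigma_{k-1}(x)\geq b$. It holds if and only if there are $\pi$ and $y$ with
\[
g^\top\pi+\bar a^\top x\geq b+x^\top Ay,\qquad E^\top\pi=A^\top x,\qquad F^\top\pi\leq0,\qquad y\in P_{k-1,m}.
\]
If $X\subseteq\{0,1\}^n$, put $M_i:=k\sum_j|A_{ij}|$ and replace $x^\top Ay$ by $\sum_i\zeta_i$, where $\zeta_i\geq-M_ix_i$ and $\zeta_i\geq(Ay)_i-M_i(1-x_i)$. This gives an exact mixed--integer linear model whose only integer variables are $x$. Apart from the description of $X$, its size is $O(n)$ plus the bound in Theorem~\ref{upper}.

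\section{Optimality of the exponent}\label{bounds}

Lower bounds for subset--sum and knapsack polytopes go back to Pokutta and Van Vyve \cite{pvv} and Avis and Tiwary \cite{at}. Recently, Pelleriti and Pokutta \cite{pp} obtained a bound that is exponential in the number of items. Together with Proposition~\ref{pad} below, their result leads to a bound $k^{\gamma}$ for an unspecified $\gamma>0$. To reach $\gamma=1/2$, we construct a face of $P_{k,m}$ that projects onto a polytope with $\Theta(\sqrt k)$ vertices, for which listing the vertices is nearly optimal.

The proof builds on several known ideas. We use a hyperplane separation argument, as in Rothvoss \cite{rothvoss}. The slack matrix comes from an unsatisfiable parity--type constraint, as in G\"o\"os, Jain and Watson \cite{gjw}. The separating matrix is a truncated product kernel evaluated on strings with bounded independence, a form that also appears in \cite{pp}. Rectangles are analyzed by fixing the coordinates of low entropy, as in \cite{glmwz,kmr}. Here no constant factor may be lost in the exponent, and property (iii) below is what makes this possible.

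\subsection{A polytope from a pair of dual codes}

Fix an integer $s\geq2$ and put
\[
r:=2s,\qquad\delta:=1-\cos(\pi/r),\qquad L:=\lceil4r/\delta\rceil,\qquad\Gamma:=\{\alpha\in\ZZ^r:\ \|\alpha\|_\infty<L,\ |\supp\alpha|<s\}.
\]
For $I\subseteq[r]$, let $u_I$ be the restriction of a vector $u$ to $I$. For a subspace $C\subseteq\FF_p^r$, let $C(I):=\{u\in C:u_I=0\}$.

\begin{proposition}\label{codes}
For every sufficiently large prime $p$, there are subspaces $C,C'\subseteq\FF_p^r$ of dimension $s$ with the following properties:
\begin{itemize}
\item[(i)] $\sum_ju_jv_j=0$ for all $u\in C$ and $v\in C'$.
\item[(ii)] Restriction to any $s$ coordinates maps each of $C$ and $C'$ bijectively onto $\FF_p^s$.
\item[(iii)] If $\alpha\in\Gamma$, $|I|<s$ and $|\supp\alpha\setminus I|\geq s-|I|$, then the bilinear form $\sum_j\alpha_ju_jv_j$ is nondegenerate on $C(I)\times C'(I)$.
\end{itemize}
\end{proposition}
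\begin{proof}
For distinct $x_1,\dots,x_r\in\FF_p$, put $\mu_j:=\prod_{i\neq j}(x_j-x_i)^{-1}$. Take the Reed--Solomon code $C:=\{(f(x_j))_j:\deg f<s\}$ and its dual $C':=\{(\mu_jf(x_j))_j:\deg f<s\}$. Properties (i) and (ii) follow from Lagrange interpolation.

For $I,\alpha$ as in (iii), let $J:=\supp\alpha\setminus I$, $q:=s-|I|$ and $f_I(t):=\prod_{i\in I}(t-x_i)$. The polynomials $t^if_I(t)$ with $0\leq i<q$ give bases of $C(I)$ and $C'(I)$. By the Cauchy--Binet formula, the determinant of the form in these bases is
\[
\Delta_{I,\alpha}=\sum_{B\subseteq J,\ |B|=q}\ \prod_{j\in B}\alpha_j\mu_jf_I(x_j)^2\prod_{i,j\in B,\ i<j}(x_i-x_j)^2.
\]
We claim that this expression is nonzero in $\QQ(x_1,\dots,x_r)$. Fix $B_0\subseteq J$ with $|B_0|=q$. Since $|J|<s$, more than $q$ indices lie outside $I\cup J$, so there is an injection $j\mapsto j'$ from $B_0$ to these indices. Multiply $\Delta_{I,\alpha}$ by $\prod_{j\in B_0}(x_j-x_{j'})$, cancel common factors in each term, and set $x_{j'}=x_j$ for $j\in B_0$. Before cancellation, $x_j-x_{j'}$ occurs in the denominator of the term of $B$ once if $j\in B$, and not at all otherwise. No other difference of variables vanishes under the substitution. Hence the term of $B_0$ stays nonzero and all other terms vanish, which proves the claim.

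There are finitely many pairs $(I,\alpha)$. We can thus choose distinct integers $x_1,\dots,x_r$ at which all $\Delta_{I,\alpha}$ are nonzero. Modulo every sufficiently large prime, these integers stay distinct and the determinants stay nonzero.
\end{proof}

Encode $u\in C$ by the incidence vector of $\{(j,u_j):j\in[r]\}\subseteq[r]\times\FF_p$, and let $Q_C$ be the convex hull of these $p^s$ vectors.

\begin{proposition}\label{hard}
For fixed $s\geq2$ and $0<\eta<1$, we have $\xc(Q_C)=\Omega(p^{s(1-\eta)})$ as $p\to\infty$.
\end{proposition}
\begin{proof}
Write $e(t):=\exp(2\pi\sqrt{-1}\,t)$. For $u\in C$ and $v\in C'$, define
\[
\theta_j:=\frac{u_jv_j}p-\frac1{2r}\in\RR/\ZZ,\qquad G(u,v):=\sum_{j=1}^r(1-\cos2\pi\theta_j)-\delta.
\]
By (i), $\sum_j\theta_j=1/2$ in $\RR/\ZZ$, so some $\theta_j$ is at distance at least $1/(2r)$ from $0$. Therefore $0\leq G\leq2r$. For fixed $v$, the value $G(u,v)$ is an affine function of the encoding of $u$, and this function is nonnegative on $Q_C$. By Yannakakis' factorization theorem \cite{yannakakis}, a matrix of values of nonnegative affine functions on $Q_C$, and in particular $G$, is a sum of at most $\xc(Q_C)+1$ nonnegative matrices of rank one.

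Define the real matrix
\[
W(u,v):=\sum_{\alpha\in\Gamma}w_\alpha e(\alpha^\top\theta),\qquad w_\alpha:=\prod_{j=1}^r\Big(1-\frac{|\alpha_j|}L\Big),
\]
and let $W':=W+\delta/(8r)$, with the constant added to each entry. If $|I|<s$, then the terms of $W$ with $\supp\alpha\subseteq I$ add up to a product of Fej\'er kernels:
\begin{equation}\label{fejer}
\sum_{\alpha\in\Gamma,\ \supp\alpha\subseteq I}w_\alpha e(\alpha^\top\theta)=\prod_{j\in I}\frac1L\Big|\sum_{i=0}^{L-1}e(i\theta_j)\Big|^2\geq0.
\end{equation}

\medskip\noindent\emph{Step 1: $W'$ has negative inner product with $G$.}
The entrywise product $WG$ is a linear combination, with coefficients independent of $p$, of functions $e(\alpha^\top\theta)$ with $\|\alpha\|_\infty\leq L$ and $|\supp\alpha|\leq s$. The coefficient of $\alpha=0$ is $r-\delta-r(1-1/L)\leq-3\delta/4$. For $\alpha\neq0$ and $p>L$, property (ii) shows that the mean of $e(\alpha^\top\theta)$ over $C\times C'$ has modulus $p^{-|\supp\alpha|}$. Passing from $W$ to $W'$ adds at most $\delta/4$ to the mean of the product. So, for large $p$,
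\begin{equation}\label{negative}
\sum_{C\times C'}W'(u,v)G(u,v)\leq-\frac\delta4\,p^{2s}.
\end{equation}

\medskip\noindent\emph{Step 2: $W'$ has nonnegative sum on large rectangles.}
Let $\cU\subseteq C$ and $\cV\subseteq C'$ satisfy $|\cU||\cV|>4p^{s(1+\eta)}$. For $u\in\cU$ and $|I|\leq s$, let $a_I(u)$ be the number of elements of $\cU$ that agree with $u$ on $I$, rounded down to a power of two. Partition $\cU$ into classes according to the vector $(a_I(u))_I$. Define $b_I(v)$ and partition $\cV$ in the same way. Each side has at most $\kappa:=(1+s\log p)^{2^r}$ classes.

Fix classes $\cU_0$ and $\cV_0$, with values $a_I$ and $b_I$. An \emph{$I$--fiber} of a class is a maximal subset whose elements agree on $I$. The class $\cU_0$ has at most $|\cU|/a_I$ such fibers, each with at most $2a_I$ elements, and likewise for $\cV_0$. Choose $I$ to maximize
\[
a_Ib_I\,p^{(1+\eta)|I|}\qquad\textrm{subject to }|I|\leq s.
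\]
For $I=\emptyset$ this quantity is at least $|\cU||\cV|/4>p^{s(1+\eta)}$, while for $|I|=s$ it equals $p^{s(1+\eta)}$ by (ii). Hence the maximizer has $|I|<s$, and \eqref{fejer} applies to it.

Now let $\alpha\in\Gamma$ have $J:=\supp\alpha\setminus I\neq\emptyset$. Choose $B\subseteq J$ of size $q:=\min\{|J|,s-|I|\}\geq1$, and let $\cU_1\subseteq\cU_0$ and $\cV_1\subseteq\cV_0$ be $I$--fibers. We claim that on $\cU_1\times\cV_1$,
\begin{equation}\label{phase}
e(\alpha^\top\theta)=\phi(u)\,\psi(v)\,e(u_B^\top Mv_B/p),
\end{equation}
where $|\phi|=|\psi|=1$ and $M\in\FF_p^{q\times q}$ is invertible. If $B=J$, take the diagonal matrix with entries $\alpha_j$, $j\in B$. Otherwise $|I\cup B|=s$, and by (ii) restriction to $B$ identifies each of $C(I)$ and $C'(I)$ with $\FF_p^q$. Let $M$ be the matrix of the form in (iii) in these coordinates. For fixed $u^0\in\cU_1$ and $v^0\in\cV_1$, we then have
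\[
\sum_j\alpha_j(u_j-u^0_j)(v_j-v^0_j)=(u-u^0)_B^\top M(v-v^0)_B.
\]
Expanding both sides shows that $\sum_j\alpha_ju_jv_j-u_B^\top Mv_B$ is a function of $u$ plus a function of $v$. This proves \eqref{phase}.

For $x\in\FF_p^q$, let $f(x)$ be the sum of $\phi(u)$ over all $u\in\cU_1$ with $u_B=x$. Each of these sums has at most $2a_{I\cup B}$ terms, and there are at most $2a_I$ terms in all. Thus $\|f\|_2^2\leq4a_Ia_{I\cup B}$, and the corresponding bound holds for $\psi$. The matrix $(e(x^\top Mx'/p))_{x,x'\in\FF_p^q}$ is $p^{q/2}$ times a unitary matrix. Therefore
\[
\Big|\sum_{\cU_1\times\cV_1}e(\alpha^\top\theta)\Big|\leq4\sqrt{p^q\,a_Ib_I\,a_{I\cup B}b_{I\cup B}}\leq4a_Ib_I\,p^{-\eta/2},
\]
because the choice of $I$ gives $a_{I\cup B}b_{I\cup B}\leq a_Ib_I\,p^{-(1+\eta)q}$.

Sum over the at most $|\cU||\cV|/(a_Ib_I)$ pairs of fibers and over $\alpha$, using \eqref{fejer} for the terms with $\supp\alpha\subseteq I$. The sum of $W$ over $\cU_0\times\cV_0$ is then at least $-4|\Gamma|p^{-\eta/2}|\cU||\cV|$. Summing over all pairs of classes gives
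\[
\sum_{\cU\times\cV}W'(u,v)\geq\Big(\frac\delta{8r}-4|\Gamma|\kappa^2p^{-\eta/2}\Big)|\cU||\cV|\geq0
\]
once $p$ exceeds a threshold that depends only on $s$ and $\eta$.

\medskip\noindent\emph{Step 3: conclusion.}
All entries of $W'$ are at least $-|\Gamma|$. With Step 2, this shows that the sum of $W'$ over any rectangle is at least $-4|\Gamma|p^{s(1+\eta)}$. Each rank--one summand of $G$ has entries in $[0,2r]$. It is thus $2r$ times the outer product of two vectors with entries in $[0,1]$, and such a product is a convex combination of indicator matrices of rectangles. By \eqref{negative},
\[
\frac\delta4\,p^{2s}\leq(\xc(Q_C)+1)\cdot8r|\Gamma|\,p^{s(1+\eta)}.\qedhere
\]
\end{proof}

\subsection{Subset--sum polytopes as faces of $P_{k,m}$}

Suppose that exactly $k-1$ binary vectors satisfy $d^\top z<\tau$ and that at least one satisfies $d^\top z=\tau$. The face of $P_{k,m}$ minimizing $d^\top y$ is then a translate of $\conv\{z\in\{0,1\}^m:d^\top z=\tau\}$. A few additional coordinates suffice to make the count exact.

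\begin{proposition}\label{pad}
Let $d\in\RR^M$ have positive entries, let $\tau>0$, and suppose that $Z:=\{z\in\{0,1\}^M:d^\top z=\tau\}$ is nonempty. If fewer than $k$ binary vectors satisfy $d^\top z<\tau$, and $m\geq5M\log k$, then $P_{k,m}$ has a face that is a translate of $\conv(Z)\times\{0\}$.
\end{proposition}
\begin{proof}
View the coordinates as items with costs $d_j$. We append new items one at a time. Each gets a positive cost outside the rational span of $\tau$ and all earlier costs. Consequently, a set of cost $\tau$ contains no new item, and two sets of equal cost contain the same new items.

Let $\nu(t)$ be the number of sets of current items that cost less than $t$, and let $\Delta:=k-1-\nu(\tau)\geq0$. For any $t\in(0,\tau]$, one new item can increase $\nu(\tau)$ by exactly $\nu(t)$. Indeed, give it a cost $\tau-t'$ outside the above span, with $t'\in(0,t)$ so close to $t$ that $\nu(t')=\nu(t)$. While $\Delta>0$, we choose $t$ as follows.

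If $\Delta\geq\nu(\tau)$, take $t=\tau$. This doubles $\nu(\tau)$, and so it happens at most $\log k$ times.

If $0<\Delta<\nu(\tau)$, let $t$ be the $(\Delta+1)$--th smallest cost of a set, counted with multiplicity. Then $0<t<\tau$ and $1\leq\nu(t)\leq\Delta$. At most $M\nu(t)$ sets cost exactly $t$. This is clear if there is only one such set. If there are several, they have the same new items, so by positivity each contains an original item. Deleting its first original item gives a set of smaller cost, and this map is at most $M$--to--one. Hence $\Delta+1\leq(M+1)\nu(t)$. The new value of $\Delta$ is thus between $0$ and $(1-\frac1{M+1})\Delta$, and this case happens at most $(M+1)\ln k+1$ times.

We reach $\Delta=0$ with at most $M+\log k+(M+1)\ln k+1\leq5M\log k$ items. Give the remaining coordinates costs above $\tau$, and take the face described before the proposition.
\end{proof}

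\begin{theorem}\label{lower}
For every $\varepsilon>0$ there is $k_0$ such that $\xc(P_{k,m})\geq k^{1/2-\varepsilon}$ for all $k\geq k_0$ and $m\geq k^\varepsilon$.
\end{theorem}
\begin{proof}
We may assume $\varepsilon<1/2$. Fix $s\geq2$ such that $r=2s>1/\varepsilon$. By Bertrand's postulate, for large $k$ there is a prime $p=\Theta(k^{1/r})$ with $(rp+1)^r2^{rs}<k$. Take $C$ and $C'$ from Proposition~\ref{codes}, and a basis $v^1,\dots,v^s$ of $C'$. By (i) and a dimension count, $C$ consists of the vectors orthogonal to this basis. For $a\in\FF_p$, let $h_i(j,a)\in\{0,\dots,p-1\}$ represent $v^i_ja$. Consider the equations
\begin{equation}\label{system}
\sum_{a\in\FF_p}z_{j,a}=1\quad(j\in[r]),\qquad\sum_{j,a}h_i(j,a)z_{j,a}+p\sum_{l=1}^rz'_{i,l}=rp\quad(i\in[s])
\end{equation}
in $M:=r(p+s)$ binary variables. The first group says that $z$ encodes some $u\in\FF_p^r$. The second group can then be solved for $z'$ exactly when $u\in C$. So the convex hull of the solutions projects onto $Q_C$.

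Add up the equations with multipliers that are linearly independent over $\QQ$, taken from $(1,1+\frac1{2r})$ for the first group and from $(0,\frac1{2rsp})$ for the second. We obtain a single equation $d^\top(z,z')=\tau$ with the same binary solutions as \eqref{system}. All entries of $d$ are positive, those of the variables $z_{j,a}$ exceed $1$, and $\tau<r+1$. A binary vector of cost below $\tau$ therefore has at most $r$ ones in $z$. There are at most $(rp+1)^r2^{rs}<k$ such vectors.

For large $k$ we have $5M\log k\leq k^\varepsilon\leq m$, since $M=O(k^{1/r})$. Propositions~\ref{pad} and~\ref{hard}, with $\eta=\varepsilon$, give
\[
\xc(P_{k,m})\geq\xc(Q_C)=\Omega(p^{s(1-\varepsilon)})=\Omega(k^{(1-\varepsilon)/2}),
\]
which exceeds $k^{1/2-\varepsilon}$ for large $k$.
\end{proof}

Suppose that $P_{k,m}$ had formulations of size $O(k^\gamma m^\beta)$ for all $k$ and $m$. Taking $m=\lceil k^\varepsilon\rceil$ gives $\gamma+\beta\varepsilon\geq1/2-\varepsilon$ for every $\varepsilon>0$, and hence $\gamma\geq1/2$. By Theorem~\ref{upper}, every $\gamma>1/2$ is achievable with $\beta=1$.

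\section{Concluding remarks}\label{conclusions}

We have determined the exponent of $k$ in the size of exact linear formulations for $P_{k,m}$. Letting $\varepsilon$ tend to zero slowly in Theorem~\ref{lower} gives dimensions $m=k^{o(1)}$ for which $\xc(P_{k,m})=k^{1/2+o(1)}$. At the other end, if $m\geq k^{2/3}$, then $k<2^m$ and $P_{k,m}$ is not a single point. By its symmetries it has dimension $m$, so $m\leq\xc(P_{k,m})\leq mk^{o(1)}$.

Our bounds do not meet in between. For $m=k^\mu$ with fixed $0<\mu<2/3$, they place the exponent of $k$ in $\xc(P_{k,m})$ between $\max\{\frac12,\mu\}$ and $\min\{\frac{1+\mu}2,\frac23\}$. Theorem~\ref{lower} also does not cover $m$ polylogarithmic in $k$. Finally, our results are asymptotic, and we have not tested the formulations computationally. An implementation would use a simpler sorting network, at the cost of one more logarithmic factor.

\end{document}
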